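# Two Rollouts Suffice: Sample-Efficient Agnostic Actor–Critic for Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic reinforcement learning (RL) asks for a policy that competes with the best member of a given class $\Pi$, without any model, feature or value class. In low-rank Markov decision processes (MDPs) with online access, its cost is exponential in the rank. Krishnamurthy, Li and Sekhari (2025) obtained a polynomial bound for Block MDPs, using a local simulator and a reset distribution that covers every transition. They left open the low-rank case, the more general pushforward-coverable case, and whether ordinary concentrability suffices. We settle these questions with an optimistic actor–critic algorithm whose features are the action values of its own earlier policies. The reset distribution needs to cover only the comparator, and each sampled state is used for just two rollouts. With one rollout per state, the problem is exponentially hard. With at most $n\ge2$, we show that the optimal dependence on the accuracy in low-rank MDPs is $\epsilon^{-2}+\epsilon^{-4}/n$, up to logarithms and polynomial factors in the other parameters.

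## 1 Introduction

RL in large state spaces relies on function approximation, and most guarantees assume that the approximation is correct: a known class must contain the true model, the true features or the optimal value function. *Agnostic* RL drops this assumption. The agent receives a policy class $\Pi$ and must compete with its best member, using a number of samples that scales with $\log|\Pi|$ and not with the number of states.

We study this task in *low-rank MDPs* (Agarwal et al., 2020). Low rank alone does not make it tractable, since the online sample complexity is exponential in the rank (Sekhari et al., 2021). Simulators offer two further kinds of access. A *local simulator* returns the agent to a state it has already seen, and a *reset distribution* starts it from a random exploratory state.

Krishnamurthy et al. (2025) showed that neither kind suffices by itself. With both, which they call *hybrid resets*, they gave a polynomial bound for Block MDPs, provided the reset distribution dominates every transition. Their algorithm relies on grouping sampled states by latent state, which has no counterpart in a general low-rank MDP. They asked whether the result extends to low-rank or pushforward-coverable MDPs, and whether ordinary concentrability can replace their coverage condition.

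Our starting point is the Opt-AC algorithm of Huang et al. (2026). It shows that an optimistic actor–critic in a low-rank MDP needs only *policy evaluation*, accurate under a distribution that covers the comparator. Its data are windows with two consecutive uniform actions, and its bonus comes from an empirical Gram matrix at the window starts. Opt-AC still obtains its features from a realizable model class. This suggests the following question:

> *Can policy evaluation also supply the representation, so that low-rank MDPs become learnable from a policy class alone?*

We show that it can. Our contributions are as follows.

- **Oracle Hierarchy.** We grade access by the number $n$ of rollouts allowed per sampled state and prove a lower bound for every $n$ (Proposition 3.3).
- **Algorithm.** Our critic is a linear combination of the action-value functions of earlier policies. These functions are never fitted. Two independent windows from one state give an unbiased estimate of the Gram matrix we need, for all policies at once.
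- **Sample Complexity.** With $n=2$, the algorithm is polynomial in all parameters under single-policy coverage (Theorem 5.2). For every $n\ge2$, a variant matches the dependence of the lower bound on $\epsilon$ and $n$ (Theorem 5.3).
- **Beyond Low Rank.** The same algorithm works in every pushforward-coverable MDP (Theorem 6.1). With no condition on the dynamics, even hybrid resets require exponentially many samples (Proposition 6.2).

| Method | Access | Dynamics | Resets must cover | Rollouts |
|---|---|---|---|---|
| Kearns et al. (1999) | local simulator | arbitrary | – | exponential in $H$ |
| Sekhari et al. (2021) | online | low rank | – | exponential in $d$ |
| Krishnamurthy et al. (2025) | $n=\infty$ | Block MDP | every transition | polynomial |
| **Theorem 5.2** | $n=2$ | low rank | the comparator | $\mathrm{poly}\cdot\epsilon^{-4}$ |
| **Theorem 5.3** | $n\ge2$ | low rank | the comparator | $\mathrm{poly}\cdot(\epsilon^{-2}+\epsilon^{-4}/n)$ |
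| **Theorem 6.1** | $n=2$ | pushforward coverable | the comparator | polynomial |
| **Lower bound** | $n\ge1$ | rank two | every transition | $\Omega(\epsilon^{-2}+\epsilon^{-4}/n)$ |

*Table 1. Agnostic policy learning with horizon $H$ and rank $d$. The factor "poly" includes logarithms of $1/\epsilon$. The last row holds for $H\ge2\log_2(1/\epsilon)$.*

## 2 Related Work

**Low-Rank MDPs.** Known polynomial guarantees assume a class containing the model (Agarwal et al., 2020; Uehara et al., 2022; Huang et al., 2026; see arXiv:2612.28975 for near-optimal rates), the state–action features (Mhammedi et al., 2023), or the next-state features (Huang et al., 2023). With a local simulator, a realizable value class is enough (Mhammedi et al., 2024). We assume none of these.

**Agnostic Policy Learning.** Jia et al. (2023) study which policy classes are learnable over arbitrary MDPs. The classical reset-based methods (Kakade and Langford, 2002; Bagnell et al., 2003) need $\Pi$ to be closed under policy improvement. The closest work is Krishnamurthy et al. (2025), who already use rollouts of test policies to compare states and who prove exponential hardness for $n=1$. Our hard instances are rich-observation combination locks in the style of that paper and of Sekhari et al. (2021).

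**Techniques.** The two-step windows and the design around policy evaluation follow Huang et al. (2026). Estimating a squared Bellman residual from two independent continuations is the double-sampling method of Baird (1995). Representing states by the values of past policies was proposed by Dabney et al. (2021) and is related to predictive state representations (Littman et al., 2001). Our optimistic value is a minimax bound of the type studied by Jiang and Huang (2020). The counting argument adapts the elliptical potential lemma (Abbasi-Yadkori et al., 2011). Amortila et al. (2024b) observed that pushforward coverability implies approximately linear Bellman backups. Appendix D uses Levin's multiscale allocation of samples (see Goldreich, 2014).

## 3 Problem Setting

**Notation.** We write $[H]=\{1,\dots,H\}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. For a function $g$ and a distribution $\rho$, $\|g\|_\rho$ is the $L_2(\rho)$ norm. The notation $\tilde O$ hides logarithmic factors.

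### 3.1 RL Formulation

**Episodic MDPs.** The MDP has a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, horizon $H\ge2$ and transition kernels $\mathcal T_h$. The rewards $r_h$ are random and nonnegative, and their sum along any trajectory from any state is at most $1$. Kernels and reward distributions are unknown.

Episodes begin at a fixed state $s_1$, where the action has no effect. Any initial distribution can be put in this form by prepending one step.

For a Markov policy $\pi$, let $Q_h^\pi$ and $V_h^\pi$ be its value functions and $d_h^\pi$ its state distribution at step $h$. Its value is $V^\pi=V_1^\pi(s_1)=Q_1^\pi(s_1,\cdot)$. The uniform distribution on actions is $\mathtt u$. The agent is given a finite class $\Pi$ of Markov policies, which may be stochastic and need not contain an optimal policy.

**Assumption 3.1 (Low rank).** For each $h$, $\mathcal T_h(\cdot\mid s,a)=\langle\phi_h(s,a),\mu_h(\cdot)\rangle$, where $\phi_h$ takes values in $\mathbb R^d$ and $\mu_h$ is a vector of $d$ finite signed measures. The agent knows only $d$.

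### 3.2 Sampling Oracles and Access Model

The agent can sample from reset distributions $\rho_1,\dots,\rho_H$ on $\mathcal S$, where $\rho_1$ is the point mass at $s_1$. The *coverage* of a policy is

$$C(\pi)=\max_h\Big\|\frac{\mathrm d d_h^\pi}{\mathrm d\rho_h}\Big\|_{\rho_h}^2,$$

with $C(\pi)=\infty$ if one of the densities does not exist. It is at least $1$ and at most the usual concentrability coefficient $\max_h\|\mathrm d d_h^\pi/\mathrm d\rho_h\|_\infty$.

**Definition 3.2 (Rollout oracle $\mathsf{RO}(n)$).** The agent starts a tree by naming a step $h$ and receiving a root $s\sim\rho_h$. At any time it may choose a node of any tree and an action. It then receives a reward and a next state, which is attached as a new child. Each leaf counts as one *rollout*, and no tree may have more than $n$ leaves.

Thus $\mathsf{RO}(1)$ is the reset model of Kakade and Langford (2002), and $\mathsf{RO}(\infty)$ is the hybrid model. Our algorithms branch only at the root, while our lower bounds allow arbitrary adaptive branching. The next result, proved in Appendix A, limits what each oracle can achieve.

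**Proposition 3.3 (Lower bound).** Let $H\ge6$, $0<\epsilon\le1/16$ and $n\ge1$. Consider instances with $d=A=2$, $|\Pi|=2^{H-2}$ and $\mathcal T_h(\cdot\mid s,a)\le2\rho_{h+1}$ for all $h<H$, $s$ and $a$. Suppose that on every such instance, an algorithm uses at most $N$ rollouts of $\mathsf{RO}(n)$ and, with probability at least $3/4$, returns a policy of value at least $\max_{\pi\in\Pi}V^\pi-\epsilon$. The returned policy need not lie in $\Pi$. Then, for an absolute constant $c>0$,

$$N\ \ge\ \frac{c}{\epsilon^2\,\min\{1,\ (n-1)\epsilon^2+2^{-H}\}}.$$

For $n=1$ the bound is $\Omega(2^H/\epsilon^2)$. A single rollout reveals the average of a value function over the reset distribution, and that average can be the same for every policy. A second rollout from the same state reveals how the value function varies.

## 4 Algorithm: Optimistic Actor–Critic with Policy Evaluations as Features

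The algorithm maintains a list $\pi^1,\dots,\pi^k$ of policies. In each iteration it collects pairs of windows, computes an optimistic value for every policy in $\Pi$, and appends the maximizer to the list.

The inputs are $\epsilon,\delta\in(0,1)$, a coverage level $C\ge1$ and an integer $T$ specified in the theorems. Set

$$\eta=\frac{\epsilon}{10H\sqrt C},\qquad K=HT+1,\qquad \beta=\log\frac{12K^2H|\Pi|}{\delta},$$

$$m=\Big\lceil\frac{22K^3A^4\beta}{\eta^4}\Big\rceil,\qquad m_0=\Big\lceil\frac{K\beta}{\eta^2}\Big\rceil.$$

**Difference to Existing Algorithms.** Opt-AC builds its Gram matrix from fitted features. Ours is built from functions that are observed only through noisy rollouts. In contrast to Krishnamurthy et al. (2025), we neither decode states nor estimate transitions.

**Representation via Policy Evaluation.** At iteration $k$, a *critic* is a tuple $w=(w_1,\dots,w_H)$ with $w_h\in\mathbb R^k$ and $\|w_h\|\le1$. We put $w_{H+1}=0$. The critic stands for the functions

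$$f_h^w=\sum_{t\le k}w_{h,t}\,Q_h^{\pi^t},\qquad f^w_{H+1}=0.$$

Its Bellman residual for a policy $\pi$ is

$$\Delta_h^{\pi,w}(s)=\mathbb E^\pi\big[r_h+f_{h+1}^w(s_{h+1},a_{h+1})-f_h^w(s_h,a_h)\ \big|\ s_h=s\big].\tag{1}$$

**Collect Exploratory Data.** A *window rollout* from a state at step $h$ draws $t$ uniformly from $[k]$, takes uniform actions at steps $h$ and $h+1$, and then follows $\pi^t$ to the end. Let $R=\sum_{j>h}r_j$ and $\iota_j^\pi=A\,\pi_j(a_j\mid s_j)$, with $\iota^\pi_{H+1}=1$. For each $\pi\in\Pi$, the rollout determines the vector

$$\xi^\pi=\iota_h^\pi\cdot\Big(r_h,\ \ k\,\iota_{h+1}^\pi R\,\mathbf e_t,\ \ k\,(r_h+\iota_{h+1}^{\pi^t}R)\,\mathbf e_t\Big)\in\mathbb R^{2k+1},\tag{2}$$

where $\mathbf e_t$ is the $t$-th standard basis vector of $\mathbb R^k$.

Put $\theta_h(w)=(1,w_{h+1},-w_h)$. Then $\langle\theta_h(w),\xi^\pi\rangle$ is an unbiased estimate of (1), as Lemma B.1 shows. The residual depends on $\pi$ at only two steps, so two uniform actions serve the whole class.

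**Optimistic Critic via Exploration Bonus.** For each $h$, draw $m$ roots from $\rho_h$ and run two independent window rollouts from each, with vectors $\xi_i^\pi$ and $\tilde\xi_i^\pi$. The empirical Gram matrix and the bonus are

$$\hat\Lambda_{k,h}^\pi=\eta^2I+\frac1{2m}\sum_{i=1}^m\Big(\xi_i^\pi(\tilde\xi_i^\pi)^\top+\tilde\xi_i^\pi(\xi_i^\pi)^\top\Big),\qquad b_{k,h}^\pi(w)=\|\theta_h(w)\|_{\hat\Lambda_{k,h}^\pi}.\tag{3}$$

Any negative eigenvalues are set to zero; with high probability there are none. Multiplying two independent rollouts removes the rollout noise from the expectation of the matrix.

Let $\hat V_t$ be the average return of $m_0$ episodes of $\pi^t$. The optimistic value of $\pi$ is

$$\bar V_k(\pi)=\min_w\Big\{\sum_{t\le k}w_{1,t}\hat V_t+\sqrt C\sum_{h=1}^Hb_{k,h}^\pi(w)\Big\}.\tag{4}$$

Up to a small error, every critic gives an upper bound on the value of a covered policy, and (4) selects the tightest one.

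**Actor Update.** The next policy maximizes (4). Either its action values are already well represented by the list, in which case it is near-optimal, or appending it enlarges the representation.

> **Algorithm 1: Agnostic Optimistic Actor–Critic**
>
> 1. Choose any $\pi^1\in\Pi$ and compute $\hat V_1$.
> 2. For $k=1,\dots,K$:
>    - For each $h\in[H]$, draw $m$ fresh roots and run two window rollouts from each.
>    - Compute $\bar V_k(\pi)$ for all $\pi\in\Pi$ by (3) and (4).
>    - Choose $\pi^{k+1}\in\arg\max_{\pi\in\Pi}\bar V_k(\pi)$ and compute $\hat V_{k+1}$ from fresh episodes.
> 3. Return $\hat\pi=\pi^t$ for a $t\in[K+1]$ that maximizes $\hat V_t$.

## 5 Theoretical Results

**Theorem 5.1 (Computational Complexity).** Algorithm 1 solves $K|\Pi|$ second-order cone programs with $O(HK)$ variables each. Its remaining cost is $|\Pi|\cdot\mathrm{poly}(K,H,A,m)$ arithmetic operations and policy queries.

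*Proof.* For fixed $k$ and $\pi$, problem (4) minimizes a linear function plus $H$ Euclidean norms of affine functions over a product of $H$ balls. The matrices (3) take one pass over the data of iteration $k$. ∎

The search over $\Pi$ cannot be made efficient in general. Finding the best open-loop policy is NP-hard even in a known tabular MDP (Papadimitriou and Tsitsiklis, 1987).

Our main result concerns samples. Its proof is in Appendices B and C.

**Theorem 5.2 (Sample Complexity).** Under Assumption 3.1, run Algorithm 1 with $T=\lceil4(d+1)\log_2(2(d+1)/\eta)\rceil$. With probability at least $1-\delta$,

$$V^{\hat\pi}\ge V^\pi-\epsilon\qquad\text{for every }\pi\in\Pi\text{ with }C(\pi)\le C.\tag{5}$$

The algorithm uses only $\mathsf{RO}(2)$, and its number of rollouts is

$$\tilde O\!\left(\frac{d^4H^9A^4C^2\log(2|\Pi|/\delta)}{\epsilon^4}\right).$$

This extends the polynomial guarantee of Krishnamurthy et al. (2025) in three ways. Low rank replaces block structure, coverage of one policy replaces coverage of all transitions, and one revisit per root replaces unlimited revisits.

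The proof uses Assumption 3.1 only to bound the dimension of $\mathrm{span}\{Q_h^\pi:\pi\in\Pi\}$ by $d+1$. It therefore also applies whenever the action values of $\Pi$ are linear in unknown features.

More rollouts per state improve the dependence on $\epsilon$. The next theorem is proved in Appendix D.

**Theorem 5.3 (Rollouts per state versus accuracy).** Under Assumption 3.1, for every $n\in\{2,3,\dots,\infty\}$, there is an algorithm that uses $\mathsf{RO}(n)$ and achieves (5) with probability at least $1-\delta$. Its number of rollouts is

$$\mathrm{poly}\Big(d,H,A,C,\log\frac{2|\Pi|}{\delta\epsilon}\Big)\cdot\Big(\frac1{\epsilon^2}+\frac1{n\epsilon^4}\Big).$$

To compare with Proposition 3.3, take $H=\lceil2\log_2(1/\epsilon)\rceil$ there. The lower bound becomes $\Omega(\epsilon^{-2}+\epsilon^{-4}/n)$, and on those instances the prefactor above is polylogarithmic in $1/\epsilon$. Hence no bound that is polynomial in the other parameters can improve either term by a power of $1/\epsilon$.

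The same approach also evaluates the entire class.

**Corollary 5.4 (Evaluating all policies).** With the access and rollout budget of Theorem 5.2, one can compute estimates $\tilde V(\pi)$ such that, with probability at least $1-\delta$,

$$|\tilde V(\pi)-V^\pi|\le\epsilon\sqrt{C(\pi)/C}\qquad\text{for all }\pi\in\Pi.$$

## 6 Results Beyond the Low-Rank Setting

An MDP has *pushforward coverability* at most $C_{\rm pf}$ if there are distributions $\nu_h$ with $\mathcal T_h(\cdot\mid s,a)\le C_{\rm pf}\,\nu_h$ for all $h,s,a$ (Amortila et al., 2024a). The $\nu_h$ are unknown and need not be related to the reset distributions.

**Richness of Pushforward-Coverable MDPs.** Transition densities bounded by $M$ on a set of volume $v$ give $C_{\rm pf}\le Mv$, with no condition on rank or smoothness. The coverage condition of Krishnamurthy et al. (2025) is the special case $\nu_h=\rho_{h+1}$, and it also bounds $C(\pi)$ for every policy. The next theorem therefore shows that their condition suffices with no further assumption on the MDP.

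**Theorem 6.1 (Pushforward coverability).** Suppose the MDP has pushforward coverability at most $C_{\rm pf}$, and take $T=\lceil36A^2C_{\rm pf}/\eta^2\rceil$. Then Algorithm 1 achieves (5) with probability at least $1-\delta$, using

$$\tilde O\!\left(\frac{C_{\rm pf}^4H^{17}A^{12}C^6\log(2|\Pi|/\delta)}{\epsilon^{12}}\right)$$

rollouts of $\mathsf{RO}(2)$. The conclusion of Corollary 5.4 holds with the same budget.

Some condition on the dynamics is necessary, as we prove in Appendix A.

**Proposition 6.2 (Coverage alone is not enough).** Let $H\ge6$. Consider arbitrary MDPs with $A=2$, $|\Pi|=2^{H-2}$ and $d_h^\pi\le2\rho_h$ for all $\pi\in\Pi$ and all $h$. Suppose that on every such instance, an algorithm uses at most $N$ rollouts of $\mathsf{RO}(\infty)$ and, with probability at least $3/4$, returns a policy of value at least $\max_{\pi\in\Pi}V^\pi-1/8$. Then $N\ge5\cdot2^{H-6}-1$.

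## 7 Conclusion

Policy evaluations can serve as the representation in low-rank and pushforward-coverable MDPs. Given a reset distribution that covers the comparator, a second rollout from each sampled state changes the cost of agnostic learning from exponential to polynomial. The results are statistical, since the algorithms search over $\Pi$. We have not optimized the exponents of $d$, $H$, $A$ and $C$, and we do not know the optimal dependence on $\epsilon$ under pushforward coverability.

## Appendix A. Oracle Lower Bounds

**Proof of Proposition 3.3.**

*Construction.* Each step $h\ge2$ has state set $[X]$, with $X$ even, and $\rho_h$ is uniform. Draw independent, uniformly random, balanced sign functions $\chi_h:[X]\to\{\pm1\}$. Draw a uniformly random secret $a^\star=(a_2^\star,\dots,a_{H-1}^\star)\in\{0,1\}^{H-2}$.

- From $s_1$, the next state is uniform among the states of sign $+1$.
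- At step $2\le h<H$, action $a_h^\star$ keeps the sign, and the other action draws a fresh uniform sign. The next state is uniform among the states with the resulting sign.
- The only reward is $r_H=(1+Y)/2$, where $Y\in\{\pm1\}$ has mean $\kappa\chi_H(s_H)$ and $\kappa=8\epsilon\le1/2$.

Let $\Pi$ consist of the open-loop action sequences for steps $2,\dots,H-1$. Each kernel is a mixture of two fixed distributions, both at most $2\rho_{h+1}$, so the instance has the stated form. The sequence $a^\star$ has value $1/2+4\epsilon$, and every policy has value at least $1/2-4\epsilon$.

*Step 1: State labels carry no information.* Run the returned policy for one extra episode, and call its actions at steps $2,\dots,H-1$ the *guess* $\hat a$. The expected reward of this episode is at least

$$\tfrac12+\tfrac34\cdot3\epsilon-\tfrac14\cdot4\epsilon=\tfrac12+\tfrac54\epsilon.$$

At most $N+1$ nodes are created at each step. Reveal $\chi_h$ only as it is needed. Given its sign, a new node repeats an earlier label with probability at most $2(N+1)/X$. Otherwise, by symmetry, its label is uniform among the unused ones.

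Up to total variation $2H(N+1)^2/X$, we may therefore pass to an *ideal process* in which labels are distinct and independent of signs. We treat these labels as part of the algorithm's internal randomness. Below, $o(1)$ refers to $X\to\infty$.

In the ideal process, the extra episode has expected reward $\frac12+4\epsilon\Pr(\hat a=a^\star)$. Hence

$$\Pr(\hat a=a^\star)\ge\tfrac5{16}-o(1).\tag{6}$$

*Step 2: Comparison with pure noise.* Let $\mathbb P_{a^\star}$ be the ideal law of the algorithm's observations and guess. Let $\mathbb P_0$ be their law when all the observed $Y_i$ are independent uniform signs.

Averaged over $a^\star$, we have $\mathbb P_0(\hat a=a^\star)=2^{-(H-2)}\le1/16$. By (6), the average total variation between $\mathbb P_0$ and $\mathbb P_{a^\star}$ is at least $1/4-o(1)$. The inequalities of Pinsker and Jensen give

$$\mathbb E_{a^\star}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{a^\star})\ge\tfrac18-o(1).\tag{7}$$

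*Step 3: Bounding the divergence.* Fix $a^\star$ and cut every tree at the edges that use a wrong action. A component containing $s_1$ has sign $+1$. Call the other components *free*; their signs are independent and uniform.

Let $z_i$ be the conditional mean under $\mathbb P_{a^\star}$, given the past, of the sign of the node that produces $Y_i$. By the chain rule, and because $-\frac12\log(1-x^2)\le x^2$ for $|x|\le1/2$,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{a^\star})\le\kappa^2\,\mathbb E_0\sum_iz_i^2.\tag{8}$$

An observation comes from a component of $s_1$ only if its path starts at $s_1$ and follows $a^\star$. Averaged over $a^\star$, the $\mathbb P_0$-expected number of such observations is at most $N2^{-(H-2)}$.

In a free component, Bayes' rule gives $z_i=\tanh(S_i\operatorname{artanh}\kappa)$, where $S_i$ is the sum of the earlier observations in that component. Thus $z_i^2\le4\kappa^2S_i^2$.

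For $1\le j<n$, take in each free component the sum of its first $j$ observations, or of all of them if it has fewer. Let $U_j$ be the sum of the squares of these quantities. A new observation changes $U_j$ by $0$ or by $2S_iY_i+1$, and which case applies is determined beforehand. Hence $\mathbb E_0U_j\le N$ at termination.

A component has at most $n$ observations, so the sum of $S_i^2$ over observations in free components is at most $\sum_{1\le j<n}U_j$. Combining this with (7), (8) and the trivial bound $z_i^2\le1$ yields

$$\tfrac18-o(1)\le\kappa^2N\min\big\{1,\ 4\kappa^2(n-1)+2^{-(H-2)}\big\}.$$

Letting $X\to\infty$ proves the claim. ∎

**Proof of Proposition 6.2.** Use the same construction with $\epsilon=1/8$ and $\kappa=1$, but make steps $2,\dots,H-1$ deterministic. Action $a_h^\star$ applies a uniformly random sign-preserving bijection. The other action applies an independent, uniformly random bijection. Every open-loop policy is then uniform on $X/2$ states at each step $h\ge2$, so $d_h^\pi\le2\rho_h$.

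After step 1, repeating an action at a node gives no information, and neither does a second reward from a node at step $H$. We may assume that the algorithm does neither. Reveal the bijections only as they are needed. Each new transition is then within total variation $2(N+1)/X$ of the corresponding transition in the previous proof. Step 1 and (6) therefore still hold.

Every free component is now a path, so it yields at most one observation, which is a uniform sign. The ideal process can thus be coupled with pure noise until some rollout from $s_1$ follows $a^\star$. Among the $N+1$ rollouts, including the extra episode, this happens with probability at most $(N+1)2^{-(H-2)}$. Comparing with (6) and letting $X\to\infty$ gives $N+1\ge5\cdot2^{H-6}$. ∎

## Appendix B. Sample Complexity

We prove Theorems 5.2 and 6.1 together. We first show that the bonus measures the Bellman residual. It follows that (4) is optimistic for covered policies and accurate for policies that the list represents well. Appendix C shows that the actor must eventually choose a policy of the second kind.

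**Notation.** Let $\rho_{h+1}'$ be the law of $s_{h+1}$ when $(s_h,a_h)\sim\rho_h\times\mathtt u$, and let $\rho_1'=\rho_1$. Put $\lambda_h=\frac12(\rho_h+\rho_h')\times\mathtt u$. For a function $g$ on state–action pairs, define

$$\|g\|_{(h)}=\begin{cases}\|g\|_\infty&\text{for Theorem 5.2},\\ 2A\,\|g\|_{\lambda_h}&\text{for Theorem 6.1}.\end{cases}$$

At iteration $k$, a policy $\pi$ is *spanned at step $h$* if $\|f_h^w-Q_h^\pi\|_{(h)}\le\eta$ for some $w_h$ with $\|w_h\|\le1$. It is *spanned* if this holds at every step. The algorithm never needs to check this property.

**Lemma B.1 (Window moments).** For a window rollout from any state $s$ at step $h$, and for all $\pi$ and $w$,

$$\mathbb E[\langle\theta_h(w),\xi^\pi\rangle\mid s]=\Delta_h^{\pi,w}(s).$$

Moreover,

$$\|\xi^\pi\|^2\le3k^2A^4,\qquad \mathbb E[\|\xi^\pi\|^2\mid s]\le3k^2A^2,\qquad \mathbb E[\xi^\pi(\xi^\pi)^\top\mid s]\preceq3kA^2I.$$

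*Proof.* Write $\xi^\pi=(x_1,kx_2\mathbf e_t,kx_3\mathbf e_t)$. Given $t$ and the trajectory up to $a_{h+1}$, the return $R$ has mean $Q_{h+1}^{\pi^t}(s_{h+1},a_{h+1})$. Each factor $\iota$ converts a uniform action into an action of the corresponding policy. Given $(s,t)$, the means of $x_1,x_2,x_3$ are therefore

$$\mathbb E^\pi[r_h\mid s],\qquad \mathbb E^\pi[Q_{h+1}^{\pi^t}(s_{h+1},a_{h+1})\mid s],\qquad \mathbb E^\pi[Q_h^{\pi^t}(s,a_h)\mid s].$$

The factor $k$ cancels the probability of $t$, which proves the identity.

Each $\iota$ lies in $[0,A]$ and has conditional second moment at most $A$. Since $r_h+R\le1$, we have $r_h+\iota R\le A$. By Cauchy–Schwarz, we also have $(r_h+\iota R)^2\le r_h+\iota^2(1-r_h)$. Hence $0\le x_i\le A^2$ and $\mathbb E[x_i^2\mid s,t]\le A^2$, which gives the first two bounds.

Finally, for a unit vector $(v_0,v,v')$, the squared inner product with $\xi^\pi$ is at most

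$$3\big(v_0^2x_1^2+k^2v_t^2x_2^2+k^2(v_t')^2x_3^2\big).$$

Averaging over $t$ bounds its mean by $3kA^2$. ∎

**Lemma B.2 (Good event).** With probability at least $1-\delta$, the following hold for all $t\le K+1$, $k\le K$, $h\in[H]$, $\pi\in\Pi$ and critics $w$:

$$|\hat V_t-V^{\pi^t}|\le\eta/\sqrt K,\tag{9}$$

$$\|\Delta_h^{\pi,w}\|_{\rho_h}\le b_{k,h}^\pi(w)\le\|\Delta_h^{\pi,w}\|_{\rho_h}+3\eta.\tag{10}$$

*Proof.* By Hoeffding's inequality, (9) fails with probability at most $2(K+1)e^{-2\beta}\le\delta/2$.

Fix $k,h,\pi$ and condition on the earlier iterations, so that the list is fixed. Put $F(s)=\mathbb E[\xi^\pi\mid s]$ and $\Lambda=\mathbb E_{\rho_h}[FF^\top]$. The two rollouts are independent given their root, so the matrices $Z_i=\xi_i^\pi(\tilde\xi_i^\pi)^\top-\Lambda$ are i.i.d. with mean zero. By Lemma B.1, $\|Z_i\|\le6k^2A^4$ and

$$\mathbb E[Z_iZ_i^\top]\preceq\mathbb E\big[\|\tilde\xi_i^\pi\|^2\,\xi_i^\pi(\xi_i^\pi)^\top\big]\preceq9k^3A^4I.$$

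The same bound holds for $\mathbb E[Z_i^\top Z_i]$. Lemma E.1 gives

$$\Pr\Big(\Big\|\frac1m\sum_iZ_i\Big\|\ge\eta^2\Big)\le2(2k+1)\exp\Big(-\frac{m\eta^4}{22k^3A^4}\Big)\le6Ke^{-\beta}.$$

A union bound over $k,h,\pi$ costs $\delta/2$. Outside this event, symmetrizing gives

$$\Lambda\preceq\hat\Lambda_{k,h}^\pi\preceq\Lambda+2\eta^2I.$$

Since $\|\theta_h(w)\|_\Lambda=\|\Delta_h^{\pi,w}\|_{\rho_h}$ and $\|\theta_h(w)\|^2\le3$, (10) follows. ∎

We work on this event for the rest of the appendix.

**Lemma B.3 (Optimism).** For every iteration $k$, policy $\pi\in\Pi$ and critic $w$,

$$\Big|V^\pi-\sum_{t\le k}w_{1,t}\hat V_t\Big|\le\eta+\sqrt{C(\pi)}\sum_hb_{k,h}^\pi(w).\tag{11}$$

In particular, $\bar V_k(\pi)\ge V^\pi-\eta$ whenever $C(\pi)\le C$.

*Proof.* Summing (1) along a trajectory of $\pi$ gives

$$V^\pi-\sum_{t\le k}w_{1,t}V^{\pi^t}=\sum_h\mathbb E_{s\sim d_h^\pi}\big[\Delta_h^{\pi,w}(s)\big].$$

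By Cauchy–Schwarz, the $h$-th term has absolute value at most $\sqrt{C(\pi)}\,\|\Delta_h^{\pi,w}\|_{\rho_h}$. Now apply the left inequality of (10), and apply (9) with $\|w_1\|_1\le\sqrt K$. ∎

**Lemma B.4 (Spanned policies).** If $\pi$ is spanned at iteration $k$, then some critic $w$ satisfies

$$\Big|\sum_{t\le k}w_{1,t}\hat V_t-V^\pi\Big|\le2\eta,\qquad b_{k,h}^\pi(w)\le5\eta\quad\text{for all }h.$$

Consequently, $\bar V_k(\pi)\le V^\pi+2\eta+5H\sqrt C\,\eta$. No coverage of $\pi$ is required.

*Proof.* Take $w$ from the definition of spanned, and put $g_h=f_h^w-Q_h^\pi$ and $g_{H+1}=0$. The Bellman equation for $Q^\pi$ gives

$$\Delta_h^{\pi,w}(s)=\mathbb E^\pi[g_{h+1}(s_{h+1},a_{h+1})\mid s_h=s]-\mathbb E^\pi[g_h(s_h,a_h)\mid s_h=s].\tag{12}$$

Each term on the right has $L_2(\rho_h)$ norm at most $\eta$. For the supremum norm this is immediate. In the other case, Jensen's inequality and $\pi_j(\cdot\mid s)\le A\mathtt u$ bound the two squared norms by $2A^2\|g_{h+1}\|_{\lambda_{h+1}}^2$ and $2A\|g_h\|_{\lambda_h}^2$, and both are at most $\eta^2$.

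Thus $b_{k,h}^\pi(w)\le5\eta$ by (10). At $h=1$, the bound on the second term of (12) reads $|\sum_tw_{1,t}V^{\pi^t}-V^\pi|\le\eta$. Adding the error from (9) completes the proof. ∎

**Proof of Theorems 5.2 and 6.1.** By Lemma C.2, for each $h$ there are at most $T$ iterations $k$ in which $\pi^{k+1}$ is not spanned at step $h$. Since $K=HT+1$, there is an iteration $k$ in which $\pi^{k+1}$ is spanned.

Let $\pi\in\Pi$ have $C(\pi)\le C$. Lemma B.3, the actor update and Lemma B.4 give

$$V^\pi-\eta\le\bar V_k(\pi)\le\bar V_k(\pi^{k+1})\le V^{\pi^{k+1}}+2\eta+5H\sqrt C\,\eta.$$

By (9), the final selection loses at most $2\eta$ more. Hence

$$V^\pi-V^{\hat\pi}\le5\eta+5H\sqrt C\,\eta\le\epsilon.$$

The number of rollouts is

$$2mHK+(K+1)m_0=O\big(K^4H^5A^4C^2\beta/\epsilon^4\big).$$

Substitute $K=\tilde O(Hd)$ for Theorem 5.2, and $K=O(H^3A^2CC_{\rm pf}/\epsilon^2)$ for Theorem 6.1. ∎

**Proof of Corollary 5.4, in both settings.** Let the actor instead maximize $G_k(\pi)=\min_w\sum_hb_{k,h}^\pi(w)$. Stop as soon as $\max_\pi G_k(\pi)\le5H\eta$.

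Lemmas B.2–B.4 and C.2 do not depend on the actor rule. Within $K$ iterations, either the algorithm has stopped or the maximizer is spanned, and in the latter case Lemma B.4 forces it to stop.

For each $\pi$, take a critic $w$ that attains $G_k(\pi)$ and set $\tilde V(\pi)=\sum_tw_{1,t}\hat V_t$. By (11), the error is at most $\eta+5H\eta\sqrt{C(\pi)}\le\epsilon\sqrt{C(\pi)/C}$. ∎

## Appendix C. Potential Analysis

**Lemma C.1 (Key inequality).** Let $q_1,\dots,q_L$ be vectors in a Hilbert space, with Gram matrix $\Gamma$. Suppose that $\|q_i-\sum_{j<i}v_jq_j\|>\eta$ for every $i$ and every $v$ with $\|v\|\le1$. Then $\det(I+\Gamma/\eta^2)\ge2^L$.

*Proof.* The augmented vectors $(q_i,\eta\mathbf e_i)$ have Gram matrix $\Gamma+\eta^2I$. Its determinant is the product of the squared distances from each augmented vector to the span of the earlier ones. The $i$-th factor equals

$$\eta^2+\min_v\Big\{\Big\|q_i-\sum_{j<i}v_jq_j\Big\|^2+\eta^2\|v\|^2\Big\}.$$

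If $\|v\|\le1$, the first term in braces exceeds $\eta^2$. Otherwise the second does. Each factor is therefore at least $2\eta^2$. ∎

**Lemma C.2 (Few policies are not spanned).** Take the assumptions and the value of $T$ from Theorem 5.2 or Theorem 6.1. For any sequence of policies in $\Pi$ and any $h$, there are at most $T$ iterations $k$ in which $\pi^{k+1}$ is not spanned at step $h$.

*Proof.* Let $Q^{(1)},\dots,Q^{(L)}$ be the step-$h$ action values of these policies, in order, and assume $L\ge1$. Padding coefficient vectors with zeros shows that

$$\Big\|Q^{(i)}-\sum_{j<i}v_jQ^{(j)}\Big\|_{(h)}>\eta\qquad\text{whenever }\|v\|\le1.\tag{13}$$

Write $Q^{(i)}=\bar r_h+\mathcal T_hV^{(i)}$, where $\bar r_h$ is the mean reward and $V^{(i)}$ takes values in $[0,1]$. The second term is absent when $h=H$.

*Low rank.* The $Q^{(i)}$ span a space of bounded functions of some dimension $D$ with $1\le D\le d+1$. Take an Auerbach basis for the supremum norm (Lemma E.2), and let $x(g)\in\mathbb R^D$ be the coordinates of $g$. Then

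$$\|x(g)\|_\infty\le\|g\|_\infty\le\sqrt D\,\|x(g)\|.$$

By (13), the vectors $q_i=\sqrt D\,x(Q^{(i)})$ satisfy the hypothesis of Lemma C.1. They also have $\|q_i\|\le D$, so their Gram matrix has rank at most $D$ and trace at most $LD^2$. The AM–GM inequality gives

$$2^L\le(1+LD/\eta^2)^D.$$

With $y=L/D$, this implies

$$2^y\le(1+y)D^2/\eta^2\le2^{1+y/2}D^2/\eta^2.$$

Hence $L\le4D\log_2(2D/\eta)\le T$.

*Pushforward coverability.* Define $\mathcal K:\mathbb R\oplus L_2(\nu_h)\to L_2(\lambda_h)$ by $\mathcal K(c,V)=c\,\bar r_h+\mathcal T_hV$. Its Hilbert–Schmidt norm satisfies

$$\|\mathcal K\|_{\rm HS}^2=\|\bar r_h\|_{\lambda_h}^2+\mathbb E_{(s,a)\sim\lambda_h}\Big\|\frac{\mathrm d\mathcal T_h(\cdot\mid s,a)}{\mathrm d\nu_h}\Big\|_{\nu_h}^2\le1+C_{\rm pf}\le2C_{\rm pf}.$$

Let $\mathcal X$ be the linear map that sends $\mathbf e_i\in\mathbb R^L$ to $(1,V^{(i)})$. Then $\|\mathcal X\|_{\rm HS}^2\le2L$.

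By (13), the vectors $q_i=2A\,\mathcal K\mathcal X\mathbf e_i$ satisfy the hypothesis of Lemma C.1. Let $\varsigma_1,\dots,\varsigma_L$ be the singular values of $2A\,\mathcal K\mathcal X$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms, and $\log(1+x^2)\le x$ for $x\ge0$. Therefore

$$L\log2\le\sum_i\log\Big(1+\frac{\varsigma_i^2}{\eta^2}\Big)\le\frac1\eta\sum_i\varsigma_i\le\frac{4A\sqrt{C_{\rm pf}L}}{\eta}.$$

Since $16/(\log2)^2<36$, we obtain $L\le36A^2C_{\rm pf}/\eta^2\le T$. ∎

## Appendix D. Analysis with Many Rollouts per State

A residual can be large on a few states or small on many. We detect the first case with many roots and few rollouts per root, and the second with products of batch averages.

Suppose that roots are drawn from $\rho$, and that each rollout from $s$ returns an independent observation in $[-B,B]$ with mean $\Delta(s)$. Fix a finite $n\ge2$ and $\ell\ge1$. Put

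$$J=\lfloor\log_2n\rfloor-1,\qquad\sigma_j^2=2B^2\ell/2^j,$$

and fix a tolerance $0<\zeta\le\sigma_J$. Consider the following test.

1. For each $j=1,\dots,J$, draw $m_j=\lceil\ell\sigma_j^2/\zeta^2\rceil$ roots and average $2^j$ observations at each. Reject if some average exceeds $2\sigma_j$ in absolute value.
2. Draw $M=\lceil\ell\sigma_J^4/\zeta^4\rceil$ roots. At each, multiply two independent averages of $2^J$ observations. Reject if the mean $Z$ of these products exceeds $4\zeta^2$.

All samples are drawn regardless of the outcomes. The test uses at most $n$ rollouts per root. Its total number of rollouts is

$$N_0\le\frac{4JB^2\ell^2}{\zeta^2}+\frac{64B^4\ell^3}{n\zeta^4}.\tag{14}$$

**Lemma D.1 (Residual test).** With probability at least $1-8N_0e^{-\ell}$, both of the following hold:

- if $\|\Delta\|_\infty\le\zeta$, the test accepts;
- if the test accepts, then $\|\Delta\|_\rho^2\le(42+9J)\zeta^2$.

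*Proof.* Given its root, the error of an average of $2^j$ observations is sub-Gaussian with variance proxy $B^2/2^j=\sigma_j^2/(2\ell)$. In stage 2, let $\Delta_i$ be the mean at root $i$, let $e_i,e_i'$ be the two errors, and put $S=\frac1M\sum_i\Delta_i^2$. We use four events.

(a) Every average of $2^j$ observations is within $\sigma_j$ of its mean. This fails with probability at most $2N_0e^{-\ell}$.

(b) For each $j\in[J]$ with $\rho(|\Delta|>3\sigma_j)>\ell/m_j$, some root at level $j$ of stage 1 has $|\Delta|>3\sigma_j$. This fails with probability at most $Je^{-\ell}$.

(c) We have $\mathbb E_\rho\min\{\Delta^2,9\sigma_J^2\}\le2S+18\sigma_J^2\ell/M$. By Lemma E.3, this fails with probability at most $e^{-\ell}$.

(d) We have

$$\Big|\frac1M\sum_i\Delta_i(e_i+e_i')\Big|\le\sqrt{\frac{2\sigma_J^2S}{M}},\qquad\Big|\frac1M\sum_ie_ie_i'\Big|\le\frac{\sigma_J}{M}\sqrt{\sum_i(e_i')^2}.$$

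Each inequality fails with probability at most $2e^{-\ell}$. For the first, condition on the roots. For the second, also condition on the $e_i'$.

The total failure probability is at most $8N_0e^{-\ell}$. Assume that all four events hold. Since $M\ge\ell\sigma_J^4/\zeta^4\ge\ell\sigma_J^2/\zeta^2$, events (a) and (d) give

$$|Z-S|\le\sqrt{2S}\,\zeta+\zeta^2\le S/2+2\zeta^2.$$

If $\|\Delta\|_\infty\le\zeta$, then $Z\le3.5\zeta^2$. Moreover, each level-$j$ average is at most $\zeta+\sigma_j\le2\sigma_j$ in absolute value. The test therefore accepts.

Conversely, suppose that it accepts. Then $S\le12\zeta^2$, so (c) bounds the truncated second moment by $42\zeta^2$. By (a) and (b), $\rho(|\Delta|>3\sigma_j)\le\zeta^2/\sigma_j^2$ for each $j\in[J]$. Since $|\Delta|\le3\sigma_0$ and $\sigma_{j-1}^2=2\sigma_j^2$,

$$\Delta^2\le\min\{\Delta^2,9\sigma_J^2\}+\sum_{j=1}^J9\sigma_j^2\,\mathbf 1\{|\Delta|>3\sigma_j\}.$$

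Taking expectations proves the second claim. ∎

**Proof of Theorem 5.3.** Replace $n$ by $\min\{n,\lfloor2/\epsilon^2\rfloor\}$, and define $J$ as above. Set

$$\eta=\frac{\epsilon}{5H\sqrt{C(42+9J)}},\qquad\zeta=4\eta.$$

Define $T,K,\beta,m_0$ from this $\eta$ as in Theorem 5.2, and put $B=3KA^2$. Since $2^J\le\epsilon^{-2}$, we have $\zeta\le\epsilon\le\sigma_J$. We make two changes to Algorithm 1.

First, restrict each $w_h$ to an $(\eta/\sqrt K)$-net inside the unit ball. Such a net exists with at most $(3\sqrt K/\eta)^K$ points.

Second, for each $(k,h)$, collect window rollouts according to the sampling plan of the test. For each $(\pi,w_h,w_{h+1})$, apply the test to the observations $\langle\theta_h(w),\xi^\pi\rangle$. By Lemma B.1, these lie in $[-B,B]$ and have conditional mean $\Delta_h^{\pi,w}$. All these tests share the same rollouts. Define

$$b_{k,h}^\pi(w)=\begin{cases}\zeta\sqrt{42+9J}&\text{if the test accepts},\\+\infty&\text{otherwise}.\end{cases}$$

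There are at most $KH|\Pi|(3\sqrt K/\eta)^{2K}$ tests, and $N_0$ is polynomial in $B$, $\ell$ and $1/\zeta$. Hence some $\ell=\tilde O(K+\log(|\Pi|/\delta))$ makes the conclusions of Lemma D.1 hold for all tests with probability at least $1-\delta/2$. Assume this and (9).

The left inequality of (10) then holds for every critic in the net. Lemma B.3 therefore still gives $\bar V_k(\pi)\ge V^\pi-\eta$ for every $\pi\in\Pi$ with $C(\pi)\le C$.

By Lemma C.2, some $\pi^{k+1}$ is spanned in the supremum norm. Rounding its critic to the net changes each $f_h^w$ by at most $\eta$. By (12), the rounded critic has residuals bounded by $4\eta=\zeta$, so all its tests accept. Thus

$$\bar V_k(\pi^{k+1})\le V^{\pi^{k+1}}+3\eta+4\eta H\sqrt{C(42+9J)}.$$

Including optimism and the final selection, the suboptimality is at most

$$6\eta+4\eta H\sqrt{C(42+9J)}\le\epsilon.$$

The algorithm uses $KHN_0+(K+1)m_0$ rollouts, and (14) gives the stated bound. ∎

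## Appendix E. Auxiliary Lemmas

**Lemma E.1 (Matrix Bernstein; Tropp, 2015, Theorem 6.1.1).** Let $Z_1,\dots,Z_m$ be independent mean-zero $D\times D$ random matrices with $\|Z_i\|\le L$. Let $v$ be at least both $\|\sum_i\mathbb EZ_iZ_i^\top\|$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|$. Then, for $x\ge0$,

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le2D\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big).$$

**Lemma E.2 (Auerbach's lemma).** Every finite-dimensional real normed space has a basis of unit vectors whose coordinate functionals all have norm one.

**Lemma E.3 (Lower tail).** Let $X_1,\dots,X_M\in[0,u]$ be i.i.d., with average $\bar X$. With probability at least $1-e^{-\ell}$,

$$\mathbb EX_1\le2\bar X+2u\ell/M.$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp\big(\frac1u\sum_i(\tfrac12\mathbb EX_1-X_i)\big)\le1$. Apply Markov's inequality. ∎
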